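# Automated Assume-Guarantee Reasoning for Fair Simulation: Learning Büchi Automata in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assume-guarantee reasoning for branching-time liveness, that is, for fair simulation between systems with Büchi fairness. The weakest assumption is then an alternating Büchi automaton. We give a deterministic algorithm $L^F$ that learns, up to fair simulation equivalence, every nondeterministic Büchi automaton, and every alternating one whose transitions are conjunctions or disjunctions. Its running time is polynomial in the number of states of the automaton itself, the size of the alphabet and the size of the largest counterexample. No determinization is involved. The teacher answers membership and candidate queries about *tests*, which are trees extended with cycles and disjunction, and it never reveals states or acceptance marks. A model checker can answer both kinds of query without composing the components.

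## 1 Introduction

Compositional verification tries to establish a property of a concurrent system without building its state space. A standard tool is the non-circular assume-guarantee rule

$$\frac{M_1 \parallel M_A \preccurlyeq M_S \qquad\qquad M_2 \preccurlyeq M_A}{M_1 \parallel M_2 \preccurlyeq M_S}$$

The rule helps only if a small assumption $M_A$ can be found. Cobleigh et al. [12] proposed to learn the assumption, and did so for trace containment with Angluin's $L^*$ [4]. Chaki, Clarke, Sinha and Thati [10] carried the method over to simulation, by learning a deterministic tree automaton (DTA) for the weakest assumption.

Their work leaves two obstacles. First, finite trees cannot express liveness, and they name LTL model checking as a direction for further work. Second, the learner pays for determinization, since the DTA can be exponentially larger than a transition system describing the same assumption. Both obstacles look serious. Nondeterministic automata are cryptographically hard to learn from word queries [7]. Moreover, states that are equivalent under fair simulation cannot in general be merged [13], so a learner cannot simply use equivalence classes as its states.

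In this article we remove both obstacles. We show that **Büchi automata, nondeterministic or alternating, can be learned up to fair simulation equivalence in polynomial time** (Theorem 2). The proof has two parts.

The first part concerns *traps*, the regions in which acceptance can be avoided forever. A query reveals only whether a trap of a given shape exists somewhere, and there may be exponentially many unrelated traps. In Section 3 we learn traps one at a time and use a single query to detect when several should be merged. A counting argument shows that merging never loses progress.

The second part, in Section 4, reduces the learning of an arbitrary automaton to the learning of traps. Section 5 applies the result to assume-guarantee reasoning.

Our membership queries are richer than those of [10], and the proof uses their disjunctions essentially. The output is an alternating automaton even when the target is nondeterministic. We have not optimized the polynomial or implemented the algorithm.

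**Related Work.** Farzan et al. [14] and Chaki and Gurfinkel [11] extended learning-based assume-guarantee reasoning to linear-time liveness. The general learners for $\omega$-regular languages [14, 6, 21] are analysed in terms of DFAs or families of DFAs, which may be exponentially larger than a Büchi automaton. Polynomial learners exist for weak deterministic automata [22], and for deterministic automata when the teacher also discloses loop indices [23]. For infinite trees, the closest result is that of Angluin, Antonopoulos and Fisman [5]. It covers the languages of trees all of whose paths lie in a weak $\omega$-regular language.

Komuravelli et al. [20] learn probabilistic systems up to simulation, without fairness or a polynomial bound. Barlocco et al. [8] learn transition systems up to bisimulation from a teacher that exposes successor states. We know of no earlier polynomial-time learner for fair simulation.

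Several ingredients are borrowed. Fair simulation is due to Henzinger et al. [18], and its alternating versions to [2, 15]. Our characteristic terms follow [16, 17]. Studying the parts of an automaton that avoid acceptance marks, and joining them by free jumps, follows Abu Radi and Kupferman [1]. Restarting a learner whose working hypothesis has failed is in the spirit of Rivest and Schapire [24]. Our weakest assumption is a quotient in the sense of Andersen [3].

## 2 Preliminaries

**Definition 1 (Automaton).** *An automaton is a tuple $A=(Q,q_0,\Sigma,\delta,F)$, where $F\subseteq Q$ is the set of accepting states and each $\delta(q,a)$ is a monotone Boolean circuit with inputs $Q$. A* move *is a triple $(q,a,B)$ in which $B$ is a minimal set satisfying $\delta(q,a)$. The automaton is* simple *if each $\delta(q,a)$ is a conjunction or a disjunction of states, possibly empty. It is a* fair LTS *if each $\delta(q,a)$ is a disjunction.*

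Thus fair LTSs are the nondeterministic Büchi automata. A simple automaton with $n$ states has at most $|\Sigma|n^2$ moves.

**Definition 2 (Test).** *A test is a finite rooted graph. Each node is a $\wedge$-node or a $\vee$-node with any number of children, or an action node $a\bullet v$ with $a\in\Sigma$ and one child $v$. Every cycle must contain an action node.*

We write $\top$ and $\bot$ for childless $\wedge$- and $\vee$-nodes, and identify a node with the test rooted at it. All constructions share subgraphs. The trees of [10] are the acyclic tests without $\vee$.

**Definition 3 (Acceptance).** *Prover and Refuter play on pairs $(u,q)$ of a node and a state. Prover picks the child at a $\vee$-node, and Refuter at a $\wedge$-node. At $a\bullet v$, Prover picks a move $(q,a,B)$, Refuter picks $q'\in B$, and play goes to $(v,q')$. A player who is stuck loses. Prover wins an infinite play if it visits $F$ infinitely often. We write $[t]$ for the set of $q$ such that Prover wins from $(t,q)$, and put $\mathcal T(A)=\{t\mid q_0\in[t]\}$.*

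The map $[\cdot]$ turns $\wedge$ and $\vee$ into intersection and union. Playing the circuits gate by gate gives a Büchi game of polynomial size with the same winner, so acceptance is decidable in polynomial time. We use the following elementary fact.

> **(B)** In a Büchi game where Prover is never stuck, she wins from every position unless Refuter can, from some position, keep the play going forever outside the accepting positions.

Indeed, if he cannot, she can force a win or an accepting visit from everywhere, and then do so again.

**Definition 4 (Fair Simulation).** *Let $A$ and $C$ be automata. At a pair of states $(q,c)$, Refuter picks a move $(q,a,B)$ and Prover picks a move $(c,a,B')$. Then Refuter picks $c'\in B'$, Prover picks $q'\in B$, and play goes to $(q',c')$. A player who is stuck loses. Prover wins an infinite play unless the run of $A$ is accepting and the run of $C$ is not. We write $A\preccurlyeq C$ if she wins from the initial pair.*

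For fair LTSs this is the usual fair simulation game [13]. If all their states are accepting, it is ordinary simulation.

**Lemma 1.** *Suppose that $A$ or $C$ is simple. Then $A\preccurlyeq C$ iff $\mathcal T(A)\subseteq\mathcal T(C)$. In polynomial time one can decide this and, if it fails, produce a test in $\mathcal T(A)\setminus\mathcal T(C)$.*

*Proof.* If $A\preccurlyeq C$, Prover wins a test for $C$ by composing her strategy for $A$ with her simulation strategy.

Otherwise Refuter wins the simulation game. It is a parity game, so he has a positional winning strategy [19]. Every cycle reachable under this strategy meets $F_A$ and avoids $F_C$. Let $k=|Q_A||Q_C|+1$.

If $A$ is simple, define a test with root $(q_0,0)$ by $(q,k)=\top$ and, for $i<k$,
$$(q,i)=\bigwedge_{\text{moves }(q,a,B)} a\bullet\bigvee_{q'\in B}(q',i'),$$
where $i'=0$ if $q'\in F_A$ and $i'=i+1$ otherwise. The automaton $A$ accepts it, because Prover can keep the node equal to the state. The acceptance game for $C$ is the simulation game with a counter added. Under Refuter's strategy the counter never reaches $k$, so $C$ rejects.

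If $C$ is simple, define a test with root $(c_0,0)$ by $(c,k)=\bot$ and, for $i<k$,
$$(c,i)=\bigvee_{a}\ \bigvee_{\text{clauses }D\text{ of }\delta_C(c,a)} a\bullet\bigwedge_{c'\in D}(c',i'),$$
where $i'=i+1$ if $c'\in F_C$ and $i'=i$ otherwise. Here clauses are those of the conjunctive normal form. Every move meets every clause, so Refuter can keep the node equal to the state, and $C$ rejects.

To win this test for $A$, Prover borrows Refuter's simulation strategy. At $(q,c)$ it prescribes a move $(q,a,B)$. Its possible answers $c'$ meet every move of $c$ on $a$, so they include a clause $D$. Prover chooses $a$, $D$ and $B$. The resulting sequence of pairs follows the strategy, so $A$ accepts.

In both cases the test is built without knowing the strategy, and evaluating it decides the question. $\Box$

## 3 Learning Traps

This section solves an auxiliary problem, in which there is no initial state and no acceptance condition. It is phrased from Refuter's side: he picks an option, and Prover picks a state in it.

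**Definition 5 (Structure).** *A structure $G$ over an alphabet $\Gamma$ has a finite set of states, also written $G$. For each state $q$ and letter $\gamma$ it has a family of nonempty sets of states, the $\gamma$-*options* of $q$. This family either has one member or consists of singletons, possibly none. The elements of the options are the $\gamma$-*successors* of $q$.*

Let $\langle\gamma\rangle X$ be the set of states with a $\gamma$-option inside $X$. The structure $G|K$ has the states $K$ and the options inside $K$. A *trap* is a nonempty set $K$ in which every state has an option inside $K$.

**Terms and Systems:** Terms are built from $0$, $1$ and variables by $\cup$, $\cap$ and $\langle\gamma\rangle$, and are stored as DAGs. Their *depth* is the nesting depth of the operators $\langle\gamma\rangle$. A closed term $s$ has a value $s^G\subseteq G$, where $0^G=\emptyset$ and $1^G=G$. Note that $s^{G|K}\subseteq s^G$. We write $G\models s$ if $s^G=G$. We say that $s$ *occurs* in $G$ if $G|K\models s$ for some trap $K$.

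A *system* has one inclusion $x_i\subseteq f_i$ for each of its variables. The terms $f_i$ may not contain $1$, and each variable in them must lie under some $\langle\gamma\rangle$. The system is *solvable* in $G$ if it has a solution in which some variable is nonempty.

Occurrence is a case of solvability. Put $\mathrm{Any}(z)=\bigcup_\gamma\langle\gamma\rangle z$. Obtain $s[z]$ from $s$ by replacing $1$ with $\mathrm{Any}(z)$ and, recursively, $\langle\gamma\rangle s'$ with $\langle\gamma\rangle(z\cap s'[z])$. The nonempty solutions of
$$\mathrm{Occ}(s):\qquad z\subseteq \mathrm{Any}(z)\cap s[z]$$
are exactly the traps $K$ with $G|K\models s$.

Our problem is the following. An unknown structure $G$ has at most $N$ states, where $N$ and $\Gamma$ are known. An oracle says whether a given system is solvable in $G$. We want an explicit structure with the same solvable systems.

**Lemma 2.** *From a system $T$ one can compute, in time polynomial in $|T|$ and $N$, a closed term $\sigma_T$ such that the following are equivalent for every structure $J$ with at most $N$ states: $T$ is solvable in $J$; $\sigma_T^J\ne\emptyset$; $\sigma_T$ occurs in $J$.*

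*Proof.* Let $T$ have $j$ variables. Start with $1$ for every variable and apply the right-hand sides $jN$ times. The resulting closed terms denote the greatest solution. Substitute them into every subterm of $T$, and let $\sigma_T$ be the union of the results.

If the greatest solution is empty, so is every subterm. Otherwise let $K=\sigma_T^J\neq\emptyset$. Every state of $K$ lies in the value of some subterm $\langle\gamma\rangle g$, and the value of $g$ lies in $K$. Hence $K$ is a trap. The same sets solve $T$ in $J|K$, with the same subterm values, so $J|K\models\sigma_T$. Finally, a term that occurs has a nonempty value. $\Box$

For states of possibly different structures, write $q\le_k q'$ if $q'$ satisfies every closed term of depth at most $k$ that $q$ satisfies. Write $q\le q'$ if this holds for all $k$. As usual, $q\le_{k+1}q'$ holds iff each option $B$ of $q$ is matched by an option $B'$ of $q'$, for the same letter, in which every element is $\ge_k$ some element of $B$. So $\le_k$ determines $\le_{k+1}$. Between two structures with at most $N$ states, $\le_{N^2}$ therefore equals $\le$.

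**Probes:** Let $D$ be a monotone predicate on the subsets of a finite set. A *probe* holds sets $lo$ and $hi$ such that $D(lo)$ is false and $D(lo\cup hi)$ is true. To *ask* it about a set $X$, evaluate $D(lo\cup(hi\cap X))$.

- If this is true, the probe *affirms* $X$ and sets $hi:=hi\cap X$.
- Otherwise it *denies* $X$ and sets $lo:=lo\cup(hi\cap X)$.

The invariant is preserved, so the *cell* $hi\setminus lo$ shrinks but stays nonempty. Every element of the cell lies in all affirmed sets and in no denied set. In hindsight, the probe has been answering questions about a single element.

**Lemma 3.** *There is a deterministic procedure* **Rec**, *running in time polynomial in $N$ and $|\Gamma|$, that asks questions "$J\models s$?" about a nonempty structure with at most $N$ states. It outputs a structure $H$ and, for each $h\in H$, closed terms $\alpha_h,\beta_h$ and a term $c_h(y)$. For every such $J$ consistent with the answers:*

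- *(a) There are distinct states $q_h\in J$ such that $h$ and $q_h$ satisfy the same closed terms.*
- *(b) In every structure with at most $N$ states, $\alpha_h$ denotes $\{q\mid h\le q\}$ and $\beta_h$ denotes $\{q\mid q\not\le h\}$. Moreover $J\models\rho_H$, where $\rho_H=\bigcup_h\alpha_h$.*
- *(c) There are pairwise disjoint sets $I_h\subseteq J$ such that, in $J$, $c_h(Y)=J$ whenever $I_h\subseteq Y$, while $c_h(\emptyset)\ne J$.*

*Proof.* Let $d=N^2$. For each level $k\le d$ we keep a table of classes of $J$ under the equivalence induced by $\le_k$. An entry $e$ has terms $\alpha_e$ and $\beta_e$ of depth at most $k$. In every structure they denote the states that are $\ge_k e$ and the states that are not $\le_k e$, respectively. Level $0$ has one entry, with terms $1$ and $0$.

A *root* probe uses the predicate $X=J$. A *$\gamma$-child* of a probe $p$ evaluates its predicate on $X$ by asking $p$ about $\langle\gamma\rangle X$. For every $q$ in the cell of $p$, these evaluations agree with the monotone predicate $q\in\langle\gamma\rangle X$. The child's sets therefore satisfy
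$$q\in\langle\gamma\rangle(lo\cup hi)\setminus\langle\gamma\rangle lo. \tag{1}$$
In particular its cell contains a $\gamma$-successor of $q$. We use two mutually recursive routines, **Succ** and **Class**.

**Succ**$(p,\gamma,k)$ returns a list $L$ of level-$k$ entries and a mode, *all* or *some*. For every $q$ in the cell of $p$ and every $\le_k$-upward closed $X\subseteq J$ it guarantees
$$q\in\langle\gamma\rangle X\iff\text{all (respectively, some) classes in } L \text{ lie inside } X. \tag{2}$$
If $p$ denies $\langle\gamma\rangle1$, it returns the empty list with mode *some*. Otherwise it starts from the empty list and repeats the following, where $\alpha_L=\bigcup_{e\in L}\alpha_e$ and $\beta_L=\bigcap_{e\in L}\beta_e$.

- If $p$ denies $\langle\gamma\rangle\alpha_L$, create a child with $lo=\alpha_L$ and $hi=1$.
- Otherwise, if $p$ affirms $\langle\gamma\rangle\beta_L$, create a child with $lo=0$ and $hi=\beta_L$.
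- Otherwise stop.

Each child is passed to **Class** at level $k$, and its class is added to $L$. This class is new, because the child's cell lies outside $\alpha_L$ or inside $\beta_L$. So there are at most $N$ children.

At the end, each listed class contains a $\gamma$-successor of $q$. If $q$ has one $\gamma$-option, that option lies inside $\alpha_L$, and (2) holds in mode *all*. If its $\gamma$-options are singletons, every successor is below a listed class, and (2) holds in mode *some*.

We return mode *some* if $p$ affirms $\langle\gamma\rangle\alpha_e$ for every $e\in L$, and mode *all* otherwise. With singleton options, $p$ affirms all of them. With one option it does so only if $L$ has a single entry, and then the two modes agree.

**Class**$(p,k)$ returns the level-$k$ entry containing the cell of $p$. It first looks for an entry $e$ such that $p$ affirms $\alpha_e$ and denies $\beta_e$. If there is none, it calls **Succ**$(p,\gamma,k-1)$ for every $\gamma$ and creates an entry. The new $\alpha$ is the intersection, and the new $\beta$ the union, of the following terms over all $\gamma$.

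| mode | contribution to $\alpha$ | contribution to $\beta$ |
|---|---|---|
| all | $\langle\gamma\rangle\alpha_L$ | $\bigcup_{e\in L}\langle\gamma\rangle\beta_e$ |
| some | $\bigcap_{e\in L}\langle\gamma\rangle\alpha_e$ | $\langle\gamma\rangle\beta_L$ |

Let $q$ be in the cell of $p$. By (2), $q$ satisfies $\alpha$ and fails $\beta$. Now let $s$ have depth less than $k$. In every structure, $\alpha_e\subseteq s$ if $e$ satisfies $s$, and $s\subseteq\beta_e$ otherwise. By (2) it follows that $\alpha\subseteq\langle\gamma\rangle s$ if $q$ satisfies $\langle\gamma\rangle s$, and $\langle\gamma\rangle s\subseteq\beta$ otherwise. So $\alpha$ and $\beta$ have the required meaning.

The main routine fills the table of level $d$. While $J$ fails the union of the terms $\alpha_e$ in that table, it creates a root probe with this union as $lo$ and with $hi=1$, and classifies it. Next it calls **Succ**$(p_h,\gamma,d)$ for every letter $\gamma$ and every level-$d$ entry $h$, including entries created on the way. Here $p_h$ is the probe that created $h$.

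The level-$d$ entries are the states of $H$. In mode *all*, the list is the only $\gamma$-option of $h$. In mode *some*, its members are the singleton options.

Let $I_h$ be the final cell of $p_h$, and pick $q_h\in I_h$. These cells lie in different classes. Statement (a) follows from (2) by induction on terms, and (b) holds by construction and the choice of $d$.

For (c), use the final sets of each probe. Put $c_p(y)=lo\cup(hi\cap y)$ for a root probe, and
$$c_p(y)=c_{p'}\big(\langle\gamma\rangle(lo\cup(hi\cap y))\big)$$
for a $\gamma$-child of $p'$. By (1) and induction, $c_p(Y)=J$ if $Y$ contains the cell of $p$, and $c_p(Y)\neq J$ if $Y$ misses it. Take $c_h=c_{p_h}$.

There are at most $N(d+1)$ entries, and each gives rise to $O(|\Gamma|N)$ probes. A question adds a constant number of DAG nodes at each ancestor of the probe asked. So the time is polynomial. $\Box$

**Saturation:** Our oracle does not answer questions about any fixed $J$. We make it behave as if it did, by retaining every term it accepts.

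Let $T$ be solvable in $G$. The procedure **Sat**$(T)$ sets $\theta:=\sigma_T$ and runs **Rec**. When **Rec** asks about $s$, it checks whether $\theta\cap s$ occurs in $G$. If so, it answers yes and sets $\theta:=\theta\cap s$. Otherwise it answers no. We call the output a *component*.

A structure is *sound* if it has at most $N$ states and every system solvable in it is solvable in $G$.

**Lemma 4.** *Let $H=$ **Sat**$(T)$. Then $H$ is sound, $T$ is solvable in $H$, and $\rho_H$ occurs in $G$. If $J$ is sound and $K$ is a trap of $J$ with $J|K\models\rho_H$, then (a)–(c) hold for $J|K$, and every system solvable in $H$ is solvable in $J$.*

*Proof.* Suppose that $J$ is sound, $K$ is a trap of $J$, and $J|K\models\theta$ for the current $\theta$. All positive answers so far are correct for $J|K$. So are the negative ones. If $J|K$ satisfied a rejected term $s$, then the term $\theta'\cap s$ submitted at the time would occur in $J$, and hence in $G$.

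Since $\theta$ always occurs in $G$, the answers are always consistent with some $G|K_0$. Thus **Rec** halts within its time bound. Fix $K_0$ for the final $\theta$. By (b), $\rho_H$ occurs in $G$. By (a), every state of $H$ satisfies $\theta$, and in particular $\sigma_T$. So $T$ is solvable in $H$. By (a) and Lemma 2, every system solvable in $H$ is solvable in $G|K_0$, and hence in $G$.

If $J|K\models\rho_H$, then every state of $J|K$ lies above a state of $H$, so $J|K\models\theta$. By the first paragraph, Lemma 3 applies to $J|K$. The last claim follows from (a) and Lemma 2 as before. $\Box$

*Example 1.* Take the vertices of an undirected graph as both states and letters. Let $u$ have the single $v$-option $\{u,v\}$ if $u$ and $v$ are equal or adjacent, and no $v$-option otherwise. For a maximal clique $K$, the only nonempty solution of $x\subseteq\bigcap_{v\in K}\langle v\rangle x$ is $K$. All states of $G|K$ are equivalent, so **Sat** returns one state with a loop for each $v\in K$. A graph may have exponentially many maximal cliques. Collecting components is therefore not enough, and we must also merge them.

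**Independence:** Let $\mathcal H$ be a list of components $H_i$. The system $\mathrm{Sw}(\mathcal H)$ has a variable $z_{i,h}$ for each $i$ and each $h\in H_i$. Its inclusion is that of $\mathrm{Occ}(\rho_{H_i}\cap c_h(y))$ for this variable, with $y$ then replaced by
$$Y_i=\bigcup_{j\ne i,\ g\in H_j}\mathrm{Any}(z_{j,g}).$$
So a nonempty value $K$ of $z_{i,h}$ must be a trap on which $\rho_{H_i}$ holds and $c_h(Y_i\cap K)=K$. Informally, each participating component must have a state that is covered by the other components.

We call $\mathcal H$ *independent* if $\mathrm{Sw}(\mathcal H)$ is not solvable in $G$. By monotonicity, sublists of independent lists are independent.

**Lemma 5.** *Let $J$ be sound.*

1. *A solution of $\mathrm{Sw}(\mathcal H)$ in $J$ that is not entirely empty has nonempty variables for at least two components.*
2. *If $\mathcal H$ is independent and $K_i$ are traps of $J$ with $J|K_i\models\rho_{H_i}$, then $\sum_i|H_i|\le|\bigcup_iK_i|$.*

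*Proof.* For the first claim, let $z_{i,h}=K\ne\emptyset$. By Lemma 4, (c) holds for $J|K$. So $Y_i\neq\emptyset$, and some $z_{j,g}$ with $j\neq i$ is nonempty.

For the second, take the sets $I_h\subseteq K_i$ given by (c). Suppose every $i$ has a state $h(i)\in H_i$ with $I_{h(i)}\subseteq\bigcup_{j\ne i}K_j$. Put $z_{i,h(i)}=K_i$ and leave the other variables empty. Then $Y_i\supseteq\bigcup_{j\ne i}K_j$, so this solves $\mathrm{Sw}(\mathcal H)$ in $J$. As $J$ is sound, this contradicts independence.

Hence, for some $i$, each of the $|H_i|$ disjoint sets $I_h$ contains a state outside all the other traps. Remove $H_i$ and use induction. $\Box$

**The Trap Learner:** The procedure **Traps** maintains an independent list $\mathcal H$, initially empty. Let $\nu$ be the intersection of all terms $\beta_h$ of its components, with $\nu=1$ at the start. While $\nu$ occurs in $G$, it performs the following round.

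1. Set $H:=$ **Sat**$(\mathrm{Occ}(\nu))$.
2. While the list $\mathcal H,H$ is not independent, set $H:=$ **Sat**$(\mathrm{Sw}(\mathcal H,H))$, and delete from $\mathcal H$ every $H_i$ such that $\rho_{H_i}$ occurs in the new $H$.
3. Append $H$ to $\mathcal H$.

It outputs the disjoint union of the components.

**Theorem 1.** **Traps** *runs in time polynomial in $N$ and $|\Gamma|$. Its output has at most $|G|$ states and the same solvable systems as $G$.*

*Proof.* Consider a pass through step 2. The system $\mathrm{Sw}(\mathcal H,H)$ is solvable in the new component, which is sound. The solution must involve the old $H$, because $\mathcal H$ is independent. By Lemma 5 it also involves some $H_i$. So at least one component is deleted. Furthermore, by Lemma 4, every system solvable in the old $H$ is solvable in the new one.

At step 3, therefore, $H$ has an occurrence of the term $\nu$ that began the round, and an occurrence of $\rho_{H_i}$ for every $H_i$ deleted in the round. The deleted components form an independent list. By Lemma 5, their total size is at most $|H|$.

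If exactly one component $H_1$ was deleted, the inequality is strict. Otherwise, by (a), the trap on which $\rho_{H_1}$ holds would be all of $H$, and every state of $H$ would be equivalent to a state of $H_1$. Then $\nu^H=\emptyset$, a contradiction.

It follows that $\sum_i(2|H_i|-1)$ increases in every round, whether zero, one or several components are deleted. Lemma 5 with $J=G$ gives $\sum_i|H_i|\le|G|$. So there are at most $2N$ rounds, each with at most $N$ passes. The sizes of the terms output by **Rec** are bounded in terms of $N$ and $|\Gamma|$ alone, so all systems have polynomial size.

The components are sound. Conversely, let $T$ be solvable in $G$, and take a trap $K$ with $G|K\models\sigma_T$. At termination $\nu$ does not occur, so some state of $G|K$ lies below a state $h$ of some $H_i$. Then $h$ satisfies $\sigma_T$, and $T$ is solvable in $H_i$. Finally, a system is solvable in a disjoint union iff it is solvable in one of the parts. $\Box$

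## 4 Learning Büchi Automata

Let $A$ be an unknown simple automaton over a known alphabet $\Sigma$. The teacher answers two kinds of queries.

1. *Membership.* Is a given test in $\mathcal T(A)$?
2. *Candidate.* Does a given automaton $C$ satisfy $\mathcal T(C)=\mathcal T(A)$? If not, the teacher returns an arbitrary test in the symmetric difference.

For now we assume that a bound $n$ on the number of states is known.

**Types and Observers:** The algorithm works in phases. During a phase it holds a fixed finite set $E$ of tests. The *type* of a state is $tp(q)=\{e\in E\mid q\in[e]\}$. For a type $r$ let ${\uparrow}r=\bigwedge r$, and for a set $S$ of types let ${\uparrow}S=\bigvee_{r\in S}{\uparrow}r$.

A test $t$ is *tame* if $q\in[t]$ and $tp(q)\subseteq tp(q')$ imply $q'\in[t]$. The learner does not check tameness. It *logs* each test whose tameness it relies on, and adds the log to $E$ if the phase fails. Up to the end of Lemma 9 we assume that all logged tests are tame.

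An *observer* for a type $r$ is a predicate $Ob_r(t)$ that depends only on $[t]$, and does so monotonically. It must be true if $[t]$ contains all states of type $r$, and false if $[t]$ contains none. Each of our observers makes one membership query, on a fixed graph with $t$ plugged in. For tame $t$,
$$Ob_r(t)\iff\text{some state of type }r\text{ is in }[t]\iff[{\uparrow}r]\subseteq[t]. \tag{3}$$
The type $r_0=tp(q_0)$ is found by membership queries, and membership itself is an observer for it.

The *abstraction* of a move $(q,a,B)$ is the triple $\ell=(r_\ell,a_\ell,S_\ell)$, where $r_\ell=tp(q)$, $a_\ell=a$, and $S_\ell$ is the set of inclusion-minimal types of states in $B$. Write ${\uparrow}\ell={\uparrow}S_\ell$.

The learner maintains a set $\Lambda$ of abstractions of moves. Let $V$ consist of $r_0$ and the types mentioned in $\Lambda$. The learner has an observer for each of them. It logs $a_\ell\bullet{\uparrow}\ell$ for each $\ell\in\Lambda$. Some state of type $r_\ell$ wins this test, so
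$$[{\uparrow}r_\ell]\subseteq[a_\ell\bullet{\uparrow}\ell]. \tag{4}$$

**The Hidden Structure:** A *label* is an element of $V$ or of $\Lambda$. The alphabet $\Gamma$ consists of two kinds of *steps*.

- For $r\in V$ and $\ell\in\Lambda$ with $r_\ell\subseteq r$, the step $(r,\ell)$ has source $r$, action $a_\ell$ and the single target $\ell$.
- For $\ell\in\Lambda$ and $R\subseteq V$ with $|R|\le1$, the step $(\ell,R)$ has source $\ell$, no action, and targets $S_\ell\cup R$.

We define a structure $G$ whose states are the pairs $(\lambda,q)$ with $\lambda$ a label and $q\in[{\uparrow}\lambda]$. Such a state has no $\gamma$-options if $q\in F$ or if $\lambda$ is not the source of $\gamma$. Otherwise its options are as follows.

- Let $\gamma=(r,\ell)$. If $\delta(q,a_\ell)$ is a conjunction, there is an option $\{(\ell,q')\}$ for each conjunct $q'$. If it is a disjunction, there is one option, consisting of the $(\ell,q')$ with $q'$ a disjunct in $[{\uparrow}\ell]$.
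- Let $\gamma=(\ell,R)$. There is one option, $\{(r,q)\mid r\in S_\ell\cup R,\ q\in[{\uparrow}r]\}$.

By (4) this is well defined. The structure has at most $N=n(n+|\Sigma|n^2)$ states.

A *labelled test* $\mathcal X$ is a finite graph in which each node $u$ has a label $\lambda_u$. Its $\wedge$- and $\vee$-nodes have children with their own label, and every $\vee$-node has a child. Every other node is a $\gamma$-node, for a step $\gamma$ whose source is the node's label. It has one child for each target, carrying that target as its label. Every cycle contains a step node.

We read $\mathcal X$ in two ways.

- *As an ordinary test.* A $\gamma$-node stands for $\bigvee_v({\uparrow}\lambda_v\wedge v)$, taken over its children, and prefixed by the action of $\gamma$ if there is one.
- *As a system $\mathrm{Sys}(\mathcal X)$.* Give each node $u$ a term $f_u$. This is a variable $x_u$ for a step node, the union of the children's terms for a $\wedge$-node, and their intersection for a $\vee$-node. A $\gamma$-node $u$ contributes the inclusion $x_u\subseteq\langle\gamma\rangle\bigcup_vf_v$, taken over its children.

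**Lemma 6.** *$\mathrm{Sys}(\mathcal X)$ is unsolvable in $G$ iff $[{\uparrow}\lambda_u]\subseteq[u]$ for every node $u$ with $\lambda_u\in V$.*

*Proof.* Call $(u,q)$ *legal* if $q\in[{\uparrow}\lambda_u]$. By (4) and the definition of ${\uparrow}\ell$, Prover can always keep the play legal. If she does not, Refuter wins by choosing the conjunct ${\uparrow}\lambda_v$. If she does, that choice loses for him. So we may restrict the game to legal positions, where Prover is never stuck.

Consider the positions from which Refuter can keep the play outside $F$ forever. Let $x_u$ be the set of $(\lambda_u,q)$ such that $(u,q)$ is one of them. By the definition of the options, this solves $\mathrm{Sys}(\mathcal X)$. Conversely, in any solution $f_u$ contains only states with label $\lambda_u$, and Refuter can maintain $(\lambda_u,q)\in f_u$ forever. In doing so he avoids $F$.

The claim now follows from (B), since every infinite play passes through nodes with labels in $V$. $\Box$

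This lets us simulate the oracle of Section 3. Given a system $T$, build a labelled test $\mathcal X_T$ with a node $(g,\lambda)$ for each subterm $g$ and label $\lambda$.

- Unions become $\wedge$-nodes, intersections become $\vee$-nodes, and $0$ becomes $\top$.
- A variable becomes a $\wedge$-node whose only child is its right-hand side.
- The node $(\langle\gamma\rangle g,\lambda)$ is a $\gamma$-node with children $(g,\lambda')$ if $\lambda$ is the source of $\gamma$. Otherwise it is $\top$.

Splitting the values of subterms by label turns a solution of $T$ into one of $\mathrm{Sys}(\mathcal X_T)$. Taking unions over labels gives the converse, and both directions preserve nonemptiness. We log the nodes $u$ of $\mathcal X_T$ with $\lambda_u\in V$. By (3) and Lemma 6, $T$ is solvable in $G$ iff $Ob_{\lambda_u}(u)$ is false for one of them.

So we can run **Traps** and obtain a structure $H$ with the same solvable systems as $G$. We add a state $h_0$ without options, so that $H$ is nonempty.

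**Conjecture Construction:** A *turn* from a pair $(\lambda,h)$ is played as follows. Prover picks a step $\gamma$ with source $\lambda$. Refuter then has two possibilities.

- He *follows*: he picks a $\gamma$-option of $h$, and Prover picks $h'$ in it.
- He *resets*: he picks any $h'\in H$.

In either case he then picks a target $\lambda'$ of $\gamma$, and the turn ends at $(\lambda',h')$.

The conjecture $C$ has states $V\times H\times\{0,1\}$ and initial state $(r_0,h_0,0)$. Its transition on $a$ consists of two turns, the first using a step with action $a$. This is a monotone circuit of polynomial size. The bit records whether a reset occurred in these two turns, and the states with bit $1$ are accepting.

For a test $t$, let $\hat t$ be the graph with the following nodes, where $u$ and $v$ range over the nodes of $t$.

- For a Boolean node $u$, the node $(u,r)$ has the same kind, with a child $(u',r)$ for each child $u'$ of $u$.
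- For $u=a\bullet v$, the node $(u,r)$ is a $\vee$ of step nodes, one for each step $(r,\ell)$ with action $a$. The step node has the child $(v,\ell)$.
- The node $(v,\ell)$ is a $\vee$ of step nodes, one for each step $(\ell,R)$. The step node has the children $(v,r')$ for $r'\in S_\ell\cup R$.

A *plan* is a set of nodes of $\hat t$ that contains all children of its $\wedge$-nodes and step nodes, and at least one child of each of its $\vee$-nodes. As an induced subgraph, a plan is a labelled test.

**Lemma 7.** *$C$ accepts $t$ iff some plan $\mathcal P$ contains $(t,r_0)$ and has $\mathrm{Sys}(\mathcal P)$ unsolvable in $H$. Consequently $\mathcal T(C)\subseteq\mathcal T(A)$.*

*Proof.* The game of $C$ on $t$ is played on pairs of a node of $\hat t$ and a state of $H$. Prover wins an infinite play iff it has infinitely many resets.

Given such a plan, Prover stays inside it and is never stuck. If Refuter could avoid resets forever from some position, the positions from which he can do so would give a nonempty solution of $\mathrm{Sys}(\mathcal P)$ in $H$. So she wins by (B).

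Conversely, because of resets, Prover wins at a step node iff she wins at all its children with all states of $H$. Hence the winner at any node does not depend on the state of $H$. The nodes won by Prover form a plan $\mathcal P$. A nonempty solution of $\mathrm{Sys}(\mathcal P)$ would let Refuter avoid resets for as long as the play stays in $\mathcal P$, and he also wins if Prover leaves $\mathcal P$. He would then win at a node of $\mathcal P$, which is impossible.

For the last claim, $\mathrm{Sys}(\mathcal P)$ is also unsolvable in $G$. By Lemma 6, Prover wins $\mathcal P$ for $A$ from the node $(t,r_0)$ and the state $q_0$. Erasing the labels gives a winning strategy on $t$. $\Box$

**Extracting a Move From a Counterexample:** By Lemma 7, a counterexample $t$ lies in $\mathcal T(A)\setminus\mathcal T(C)$. We log its nodes and compute $Z(u)=\{r\in V\mid Ob_r(u)\}$. Call $\ell\in\Lambda$ *available* at $a\bullet v$ if $a_\ell=a$ and $S_\ell\subseteq Z(v)$.

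A *filter* $\Phi$ is a finite set of triples $(s,a,s')$, where $s$ and $s'$ are tests. It denotes the moves $(q,a,B)$ with $q\in[s]$ and $B\subseteq[s']$ for one of its triples.

We define a test $t^\Phi$ with nodes $(u,r)$ for $r\in V\cup\{*\}$. Boolean nodes are as in $\hat t$. The others are given by
$$next(v)=(v,*)\vee\bigvee_{r'\in Z(v)}\big({\uparrow}r'\wedge(v,r')\big),$$
$$(a\bullet v,\,r)=\bigvee_{\ell}a\bullet\big({\uparrow}\ell\wedge next(v)\big)\ \vee\bigvee_{(s,a,s')\in\Phi}\Big(s\wedge a\bullet\big(s'\wedge next(v)\big)\Big).$$
Here $\ell$ ranges over the available abstractions with $r_\ell\subseteq r$, and there are none if $r=*$.

In words, Prover plays $t$ and chooses a new label after each action. She may use moves in $\Phi$, and moves into $[{\uparrow}\ell]$ for the abstractions $\ell$ that her label permits. The winning sets therefore depend only on the set of moves denoted by $\Phi$, and do so monotonically. A larger label permits more moves, and $*$ permits the fewest. We log the nodes $(u,r)$ of $t^\emptyset$.

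**Lemma 8.** *There are a node $u$ and a type $r\in Z(u)$ such that $Ob_r$ is false on the node $(u,r)$ of $t^\emptyset$.*

*Proof.* Suppose not. Then by (3), $[{\uparrow}r]\subseteq[(u,r)]$ in $t^\emptyset$ whenever $r\in Z(u)$. Let $\mathcal P$ consist of the following nodes of $\hat t$: the $(u,r)$ with $r\in Z(u)$, the $(v,\ell)$ with $S_\ell\subseteq Z(v)$, and the step nodes all of whose children are among these.

This is a plan. For Boolean $u$, the requirement at $(u,r)$ follows from (3). At $(a\bullet v,r)$, Prover wins in $t^\emptyset$, so some available $\ell$ has $r_\ell\subseteq r$. At $(v,\ell)$, the step $(\ell,\emptyset)$ serves. The plan contains $(t,r_0)$, because $A$ accepts $t$.

From legal positions, $t^\emptyset$ offers Prover only two things that $\mathcal P$ does not. One is the label $*$. She never needs it, since after a move into $[{\uparrow}\ell]$ some label in $S_\ell$ is legal.

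The other is the nodes $(u,r)$ with $r\notin Z(u)$, and these are lost from every state. Indeed, if $\ell$ is available at $a\bullet v$ and $r_\ell\subseteq r$, then (3) and (4) give $[{\uparrow}r]\subseteq[a\bullet v]$, so $r\in Z(a\bullet v)$. Hence $(a\bullet v,r)=\bot$ when $r\notin Z(a\bullet v)$. Boolean nodes follow by induction.

So Prover wins $\mathcal P$ from all legal positions with labels in $V$. By Lemmas 6 and 7, $C$ accepts $t$, a contradiction. $\Box$

**Lemma 9.** *In polynomial time, the learner can find the abstraction $\ell\notin\Lambda$ of some move, together with observers for its types.*

*Proof.* Take $u$ and $r$ from Lemma 8. Let $D(\Phi)$ be $Ob_r$ applied to the node $next(u)$ of $t^\Phi$. This is a monotone predicate on sets of moves. It is true on the set of all moves, since then $[next(u)]=[u]$. It is false on $\emptyset$, because no state of type $r$ wins $(u,r)$ in $t^\emptyset$, and $r$ is the largest label that such a state can choose.

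We claim that adding moves with abstractions in $\Lambda$ never changes $D$. Consider a winning strategy from $next(u)$. It reaches $next(v)$ only in states $q\in[v]$. If $tp(q)\in V$, then $tp(q)\in Z(v)$, and we may assume that Prover chooses this label, as it is the largest possible.

Suppose that at a node $a\bullet v'$ she uses a move $(q,a,B)$ with abstraction $\ell\in\Lambda$. Her label is then $r_\ell$. Since $B\subseteq[v']$, the abstraction $\ell$ is available. Also $B\subseteq[{\uparrow}\ell]$. So the move is permitted without the filter, which proves the claim.

Now add the triples $(\top,a,\top)$ one at a time until $D$ becomes true. Start a probe on the set of moves, with the last triple as $hi$ and the earlier ones as $lo$. We ask it only about conditions of the forms $q\in[s]$ and $B\subseteq[s']$. Then $hi$ remains a single triple and $lo$ remains a filter.

Asking about $q\in[e]$ for each $e\in E$ determines $r_\ell$. To find $S_\ell$, start with $S=\emptyset$. While the probe denies $B\subseteq[{\uparrow}S]$, greedily build a maximal $E'\subseteq E$ for which it denies $B\subseteq[{\uparrow}S\vee\bigvee E']$, and add $E\setminus E'$ to $S$.

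For any move in the cell, some states of $B$ lie outside $[{\uparrow}S\vee\bigvee E']$. By maximality they all have type $E\setminus E'$. A state of $B$ with a smaller type would be among them, so this type is minimal in $B$. It is also new. Thus the loop ends after at most $n$ iterations, with $S$ equal to the set of minimal types.

All moves in the final cell therefore have the same abstraction $\ell$. Adding the cell to $lo$ changes $D$, so $\ell\notin\Lambda$ by the claim.

Finally, freeze $lo$ and $hi$. For $r_\ell$ and for each $r'\in S_\ell$ define
$$Ob_{r_\ell}(s)=D\big(lo\cup(hi\cap\{q\in[s]\})\big),$$
$$Ob_{r'}(s)=D\Big(lo\cup\big(hi\cap\{B\subseteq[s\vee\textstyle\bigvee(E\setminus r')]\}\big)\Big).$$
In each case the condition in braces holds on the whole cell if $[s]$ contains all states of the type. It holds nowhere on the cell if $[s]$ contains none. For $r'$ this uses minimality. So these are observers. $\Box$

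**The Learning Algorithm:** Initially $E=\emptyset$. A phase of $L^F$ starts with $\Lambda=\emptyset$ and an empty log. It repeats the following at most $|\Sigma|n^2+1$ times.

1. Run **Traps** with the simulated oracle, and build $C$.
2. Submit $C$ as a candidate. If it is correct, halt and output it.
3. Otherwise extract an abstraction from the counterexample and add it to $\Lambda$.

The phase *fails* if these iterations are used up, or if a step cannot be carried out within the time and size bounds proved above. In that case the log is added to $E$ and a new phase begins.

Since $n$ is unknown, $L^F$ tries the bounds $1,2,4,\dots$ in turn. For each bound $\hat n$ it starts afresh and runs at most $\hat n^2$ phases.

**Correctness and Complexity:**

**Theorem 2.** *Let $A$ be a simple automaton with $n$ states, for instance any nondeterministic Büchi automaton. Then $L^F$ outputs an automaton $C$ with $A\preccurlyeq C\preccurlyeq A$. It makes $O(|\Sigma|n^4)$ candidate queries, each with $O(|\Sigma|n^4)$ states. Its running time is polynomial in $n$, $|\Sigma|$ and the size $m$ of the largest counterexample.*

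*Proof.* The algorithm halts only on a correct candidate, which is equivalent to $A$ by Lemma 1.

Consider the first bound $\hat n\ge n$. Suppose all tests logged in a phase are tame. Then all its steps succeed, and by Lemma 9 every wrong candidate yields a new abstraction. There are at most $|\Sigma|n^2$ abstractions, so the phase does not fail.

A failed phase has therefore logged a test that is not tame. Adding that test to $E$ removes a pair from the preorder $\{(q,q')\mid tp(q)\subseteq tp(q')\}$. This can happen at most $n^2-n$ times, so the algorithm halts with $\hat n<2n$. The bounds on the candidates follow, since $C$ has at most $2|V|(N+1)$ states.

For the running time, note that the number of tests logged in a phase is polynomial in $n$, $|\Sigma|$ and $m$, *independently of $E$*. This is because the time bound of **Traps** depends only on $N$ and $|\Gamma|$, and the queries of Lemma 9 are not logged. So $|E|$ is polynomial.

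We keep all logged tests in one shared graph. A phase adds polynomially many nodes and edges to it, including the $O(n|E|)$ edges of the tests ${\uparrow}r$. A new observer consists of one earlier observer and a graph of polynomial size, and observers are discarded at the end of the phase. Hence all queries have polynomial size, and there are polynomially many. $\Box$

## 5 Automating Assume-Guarantee for Fair Simulation

Let $M_1$, $M_2$ and $M_S$ be fair LTSs over a common alphabet $\Sigma$. The composition $M_1\parallel M_2$ is the synchronous product, in which a run is fair if both projections are fair. We wish to decide $M_1\parallel M_2\preccurlyeq M_S$.

We first move the fairness of $M_1$ to the interface. Extend each action by a bit, which $M_1$ sets exactly when it enters an accepting state. Let $M_2$ and $M_S$ allow both values, and let fair runs of $M_2$ also require infinitely many set bits. This enlarges $M_2$ and $\Sigma$ by a constant factor. We may now declare all states of $M_1$ accepting without changing the winner of the simulation game.

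Let $\tau$ be a new action. Define a simple automaton $W$ with states $(p,s)$ and $(p,s,a)$, where $p$ is a state of $M_1$ and $s$ is a state of $M_S$, by
$$\delta((p,s),a)=\bigwedge_{p\xrightarrow{a}p'}(p',s,a),\qquad\qquad\delta((p',s,a),\tau)=\bigvee_{s\xrightarrow{a}s'}(p',s').$$
All other transitions are *true*. The initial state is the pair of initial states, and $(p,s)$ is accepting if $s$ is.

Let $M^\tau$ be $M$ with a $\tau$-step inserted after every transition. Two rounds of the game for $M^\tau\preccurlyeq W$ make up one round of the game for $M_1\parallel M\preccurlyeq M_S$. Hence, for every fair LTS $M$,
$$M_1\parallel M\preccurlyeq M_S\iff M^\tau\preccurlyeq W. \tag{5}$$
Thus $W$ is the weakest assumption. For an alternating assumption $C$, the premises of the rule become $C\preccurlyeq W$ and $M_2^\tau\preccurlyeq C$. By Lemma 1 and (5) this rule is sound, and the choice $C=W$ shows that it is complete. We run $L^F$ with target $W$ and the following teacher.

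**Membership Query.** Solve the acceptance game of $W$ on the given test.

**Candidate Query.** Given $C$, use Lemma 1 for three checks.

1. If $C\not\preccurlyeq W$, return the resulting test.
2. Otherwise, if $M_2^\tau\preccurlyeq C$, both premises hold. Stop and report conformance.
3. Otherwise, if $W\not\preccurlyeq C$, return the resulting test. If instead $W\preccurlyeq C$, then $C$ is equivalent to $W$. Stop and report a violation.

**Theorem 3.** *Let $n$ be the least number of states of a simple automaton equivalent to $W$. The procedure decides $M_1\parallel M_2\preccurlyeq M_S$. It uses $M_2$ only in $O(|\Sigma|n^4)$ simulation checks, each against an automaton with $O(|\Sigma|n^4)$ states. All remaining work is polynomial in $|M_1|$, $|M_S|$ and $|\Sigma|$.*

*Proof.* The verdicts are correct by (5) and Lemma 1. The teacher's answers are valid for every automaton equivalent to $W$, so Theorem 2 applies to a smallest simple one. The counterexamples are built from $W$ and $C$ alone, and have polynomial size by Lemma 1. $\Box$

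The same learner handles LTL. Let $M_B$ be a Büchi automaton for the violating words, and learn an automaton $C$ equivalent to the fair LTS $M_1\parallel M_B$. Consider the game in which Prover chooses a path of $M_2$ step by step while playing $C$ along it, and must make the path fair and the run accepting. Strategies with bounded memory suffice. So she wins iff $C$ accepts one of the $\vee$-tests that follow $M_2$ with a bound on the gaps between accepting states. The target accepts one of these tests iff it shares an accepted word with $M_2$. This game therefore decides whether the property is violated.

*Example 2.* Avoiding determinization matters even without fairness. Let $M_1$ allow everything. Let $M_S$ have the transitions $s_0\xrightarrow{a}s_i$ and $s_i\xrightarrow{b_j}s_{k+1}$, for $1\le i,j\le k$ with $i\neq j$. For $X\subseteq\{1,\dots,k\}$ let $t_X=\bigwedge_{j\in X}b_j\bullet\top$. Then $M_S$ simulates $a\bullet(t_X\wedge t_Y)$ iff $X\cup Y\ne\{1,\dots,k\}$. Any two of the trees $t_X$ are separated by such a context, so the DTA targeted in [10] has at least $2^k$ states. The automaton $W$ has $O(k^2)$ states.

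## 6 Conclusion

We have shown that Büchi automata can be learned up to fair simulation equivalence in polynomial time, from queries that a model checker can answer. Learning-based assume-guarantee reasoning thus extends to branching-time liveness, with no determinization of the assumption.

Three questions remain. Does the result extend to parity conditions? For nondeterministic targets, do tests without disjunction suffice? Can the polynomial be reduced enough for practical use? The last question calls for experiments, since earlier studies [9] found the savings from assume-guarantee reasoning to be far from automatic.

## References

1. B. Abu Radi and O. Kupferman. Minimization and canonization of GFG transition-based automata. *LMCS*, 18(3), 2022.
2. R. Alur, T. A. Henzinger, O. Kupferman, and M. Y. Vardi. Alternating refinement relations. In *Proc. of CONCUR*, 1998.
3. H. R. Andersen. Partial model checking. In *Proc. of LICS*, 1995.
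4. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2), 1987.
5. D. Angluin, T. Antonopoulos, and D. Fisman. Query learning of derived ω-tree languages in polynomial time. *LMCS*, 15(3), 2019.
6. D. Angluin and D. Fisman. Learning regular omega languages. *Theoretical Computer Science*, 650, 2016.
7. D. Angluin and M. Kharitonov. When won't membership queries help? *JCSS*, 50(2), 1995.
8. S. Barlocco, C. Kupke, and J. Rot. Coalgebra learning via duality. In *Proc. of FoSSaCS*, 2019.
9. J. M. Cobleigh, G. S. Avrunin, and L. A. Clarke. Breaking up is hard to do. In *Proc. of ISSTA*, 2006.
10. S. Chaki, E. Clarke, N. Sinha, and P. Thati. Automated assume-guarantee reasoning for simulation conformance. In *Proc. of CAV*, 2005.
11. S. Chaki and A. Gurfinkel. Automated assume-guarantee reasoning for omega-regular systems and specifications. In *Proc. of NFM*, 2010.
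12. J. M. Cobleigh, D. Giannakopoulou, and C. S. Păsăreanu. Learning assumptions for compositional verification. In *Proc. of TACAS*, 2003.
13. K. Etessami, T. Wilke, and R. A. Schuller. Fair simulation relations, parity games, and state space reduction for Büchi automata. *SIAM Journal on Computing*, 34(5), 2005.
14. A. Farzan, Y.-F. Chen, E. M. Clarke, Y.-K. Tsay, and B.-Y. Wang. Extending automated compositional verification to the full class of omega-regular languages. In *Proc. of TACAS*, 2008.
15. C. Fritz and T. Wilke. Simulation relations for alternating Büchi automata. *Theoretical Computer Science*, 338, 2005.
16. S. Graf and J. Sifakis. A modal characterization of observational congruence on finite terms of CCS. *Information and Control*, 68, 1986.
17. M. Hennessy and R. Milner. Algebraic laws for nondeterminism and concurrency. *JACM*, 32(1), 1985.
18. T. A. Henzinger, O. Kupferman, and S. K. Rajamani. Fair simulation. *Information and Computation*, 173(1), 2002.
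19. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *Proc. of FOCS*, 1991.
20. A. Komuravelli, C. S. Păsăreanu, and E. M. Clarke. Learning probabilistic systems from tree samples. In *Proc. of LICS*, 2012.
21. Y. Li, S. Schewe, and Q. Tang. A novel family of finite automata for recognizing and learning ω-regular languages. arXiv:2307.07490, 2023.
22. O. Maler and A. Pnueli. On the learnability of infinitary regular sets. *Information and Computation*, 118(2), 1995.
23. J. Michaliszyn and J. Otop. Learning infinite-word automata with loop-index queries. *Artificial Intelligence*, 307, 2022.
24. R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2), 1993.
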